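\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\pg}{p_{\mathrm{guess}}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Hash}{\mathrm{Hash}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Quantum-proof extractors with asymptotically optimal seed and
output length for super-polylogarithmic entropy}
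\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extractor need not remain secure when the side information about its
input is quantum. De, Portmann, Vidick and Renner proved that Trevisan's
extractor does, and left the question open for the multivariate
extractors of Ta-Shma, Zuckerman and Safra and of Shaltiel and Umans,
which have shorter seeds. The analysis of these extractors decodes the
source in many successive rounds, each of which may damage a quantum
state. We show that such a reconstruction can be run on a single copy of
the state, and hence that both extractors are quantum-proof for suitable
field sizes.

From this we construct explicit quantum-proof strong extractors for
$n$-bit sources of any conditional min-entropy $k=(\log n)^{\omega(1)}$,
with seed length $(1+o(1))\log n$, output length $(1-o(1))k$, and any
inverse polylogarithmic error. For $k\le n/2$ both lengths are optimal up
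to a factor $1+o(1)$.
\end{abstract}

\section{Introduction}

An extractor turns an imperfect $n$-bit source $X$ into a nearly uniform
string with the help of a short uniform seed $Y$. In privacy
amplification the seed is public and an adversary holds a quantum system
$E$ correlated with $X$. The requirement is then
\begin{equation}\label{eq:crit}
 \Hmin(X|E)\ge k\quad\Longrightarrow\quad
 \Ext(X,Y)\text{ is close to uniform given }Y\text{ and }E,
\end{equation}
and an extractor which meets it is called \emph{quantum-proof}. Security
against classical side information does not imply
\eqref{eq:crit}~\cite{GKKRW07}.

Two limits hold whatever the nature of $E$. The output has at most $k$
bits, and the seed has at least $\log(n-k)-O(1)$ bits~\cite{NZ96,RT00}.
The constant in front of $\log n$ matters whenever all seeds are
enumerated, since it is the exponent of their number. We ask whether both
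limits can be approached at once when $E$ is quantum, even if the entropy
is a vanishing fraction of the length of the source.

The main tool for proving \eqref{eq:crit} with a short seed is
\emph{reconstruction}: one shows that a player who can predict part of
the output can guess all of $X$ from a little advice. De, Portmann,
Vidick and Renner~\cite{DPVR12} did this for Trevisan's
extractor~\cite{Tre01}, whose reconstruction is a single list-decoding
step. Seeds close to $\log n$ were obtained classically by
reconstructions with many steps, in which each decoded piece of $X$ is
the input to the next prediction~\cite{TZS06,SU05}. A quantum player has
only one copy of $E$ for all these steps, and \cite[Section~6]{DPVR12}
leaves open whether these extractors are quantum-proof. We answer this
question, and use the answer to approach both limits.

\subsection{Related results}

Two-universal hashing~\cite{Ren05} and all one-bit
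extractors~\cite{KT08} are quantum-proof. After work in the bounded
storage model~\cite{Ta09,DV10}, it was shown in~\cite{DPVR12} that nearly
all the conditional min-entropy can be extracted with a seed of length
$O(\log^3 n)$, and that $k^{1-\gamma}$ bits can be extracted with a seed
of length $O(\log n)$ when $k=n^{\Omega(1)}$. Ben-Aroya and
Ta-Shma~\cite{BT12} obtained output $\Omega(k)$ and seed $O(\log n)$ at
entropy rates above $1/2$. Cheng and Wu~\cite{CW26} recently extended
this to every constant rate and to exponentially small error. At constant
error they also reach seed length $(1+\alpha)\log(n-k)+O_\alpha(1)$, with
an output of $n-O_\alpha(n-k)$ bits, which requires a rate close to $1$.

Without side information, Shaltiel and Umans~\cite{SU05} extract
$k/(\log n)^{O(1/\alpha)}$ bits with seed $(1+\alpha)\log n$. A constant
fraction of the entropy can be extracted with seed $\log n+O(1)$ at
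constant rate and error~\cite{Zuc07}, and with seed
$\log n+O(\log(k/\eps))$ in general~\cite{GUV09}. Output $(1-o(1))k$ is
reached with seed $O(\log n)$ in~\cite{DKSS13,TU12}. At $k=\sqrt n$, for
example, none of these combines seed $(1+o(1))\log n$ with output
$\Omega(k)$.

The reuse of one quantum state is also the subject of state
repair~\cite{CMSZ21,BBK22}, which relies on verifying the adversary's
answers to freshly sampled questions. Our player does not know $X$, and
can neither pose such questions nor verify the answers.

\subsection{Our contribution}

We define a class of reconstruction schemes with many rounds, in which
each round list-decodes a code on a random sample of seeds
(Definition~\ref{def:scheme}). We prove that every such scheme is sound
against quantum side information (Theorem~\ref{thm:rec}). The cost is
logarithmic in the number of rounds and independent of the dimension of
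$E$. The extractors of \cite{TZS06,SU05} have such schemes
(Theorem~\ref{thm:su}). Building on the second of them we obtain our main
result.

\begin{thm}\label{thm:main}
There is a constant $c>0$ such that the following holds. Let
$2\le k\le n$ and $0<\eps\le1/2$, and put
$M=\min\{\log k,(\log n)^{1/7}\}$. If $\log\frac{\log n}{\eps}\le cM$,
then there is an explicit quantum-proof $(k,\eps)$-strong extractor
$\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ with
\[
 m\ge(1-\eps)k,\qquad
 d\le\Bigl(1+O\Bigl(\tfrac1M\log\tfrac{\log n}{\eps}\Bigr)\Bigr)\log n .
\]
\end{thm}

Take $\eps=(\log n)^{-b}$ for a constant $b\ge1$. The seed then has
length $(1+o(1))\log n$ whenever $k=(\log n)^{\omega(1)}$. For constant
$\alpha>0$ and large $n$, it has length at most $(1+\alpha)\log n$ once
$k\ge(\log n)^{O(b/\alpha)}$. The theorem does not cover smaller
entropies or polynomially small errors. Table~\ref{tab} collects the
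constructions.

\begin{table}[tb]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
 & Min-entropy & Output & Seed length\\\hline
Rem.~\ref{rem:tzs} & $O(m\sqrt n\log^2\frac n\eps)$ & $m$ &
 $\log n+O(\log\frac{m\log n}{\eps})$\\[2pt]\hline
Cor.~\ref{cor:su} & $k=(\frac{m\log n}{\eps})^{O(1/\alpha)}$ & $m$ &
 $(1+\alpha)\log n+O(\log k)$\\[2pt]\hline
Thm.~\ref{thm:main} & any $k=(\log n)^{\omega(1)}$ & $(1-o(1))k$ &
 $(1+o(1))\log n$\\\hline
\end{tabular}
\caption{The quantum-proof extractors of this work. The first two rows
are the extractors of \cite{TZS06} and \cite{SU05}, with error $\eps$ and
constant $\alpha>0$. In the last row the error is inverse
polylogarithmic in $n$.}
\label{tab}
\end{table}

\subsection{Proof technique}

The success of a predictor on a sample of seeds is described by an
operator. Classically, a sample on which the predictor does badly is
exponentially unlikely. For operators, the naive estimate bounds the
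disturbance caused by one round only by an inverse polynomial in the size
of the sample. There are far too many rounds for this to be of use.

We add to the advice one \emph{reference sample} together with its
correct answers. Let $B$ be its success operator, and let $A$ be that of
the current round. The state $\psi$ of the player overlaps with
$B^{2s}\psi$, by an amount exponentially small in $s$. Now expand
$B^{2s}=(A+(B-A))^{2s}$. A term with many factors $B-A$ is tiny, because
both samples are random. A term with $s$ factors $A$ amounts to
predicting $s$ symbols of the current codeword at once, and this confines
the codeword to a short list. So every round acts on the \emph{same}
vector $B^{2s}\psi$ with an error much smaller than the overlap. The
player never prepares this vector. It only certifies that his chance of
guessing $X$ is too large for the min-entropy.

The Shaltiel--Umans extractor outputs only a small part of the entropy.
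To recover the rest, we first cut its codeword into disjoint windows. A
random window is a long string of high entropy rate, and selecting it
costs only about $\log(n/k)$ bits. We use this string as the seed of a
hash applied to the source itself, although the two are correlated. We
show that the hash value and one random Reed--Solomon symbol of the
source nearly determine the source, and we recurse on the symbol. All
levels of the recursion can read the same seed. This condenses the source
with almost no loss, using about $\log(n/k)$ bits of seed. About $\log k$
further bits complete the extraction.

The recursion is related to the repeated condensing of Reingold, Shaltiel
and Wigderson~\cite{RSW06}. We also use folding~\cite{GR08}, the
list-recovery view of condensers~\cite{GUV09}, repeated
extraction~\cite{WZ99} and block-source extraction~\cite{NZ96}.

\subsection{Organization of the paper}

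Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:lists}
defines extractors and the operator lists in which we phrase our
arguments. Section~\ref{sec:rec} proves the reconstruction theorem.
Section~\ref{sec:con} contains the constructions and ends with the proof
of Theorem~\ref{thm:main}. Open problems are in Section~\ref{sec:out}.
The lemmas of Section~\ref{sec:lists} are proved in
Appendix~\ref{app:lists}, and three building blocks are analyzed in
Appendix~\ref{app:tech}.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are binary, Hilbert spaces are finite-dimensional, and seeds
are uniform and independent of the source and the side information.
Constants in $O(\cdot)$ are absolute. \emph{Explicit} means computable in
time polynomial in $n$. For the building blocks of Section~\ref{sec:con}
the time may also be polynomial in their output length and in their
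parameters $p$ and $2^\mu$. These are polynomial in $n$ in the proof of
Theorem~\ref{thm:main}.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the
Hilbert--Schmidt norm. A contraction is an operator of norm at most $1$.
In operator inequalities a scalar stands for that multiple of $\one$. For
a random operator $T$ we put
\[
 \tn{T}=\|\E T^*T\|^{1/2}=\max_{\|v\|=1}\bigl(\E\|Tv\|^2\bigr)^{1/2}.
\]
This obeys the triangle inequality. It does not increase when $T$ is
multiplied on the left by a random contraction, or on the right by a
fixed one. We also use the inequality $(\E T)^*(\E T)\le\E T^*T$.

\subsection{Min-entropy}

A cq-state has the form $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$
with $\rho_x\ge0$ and $\sum_x\tr\rho_x=1$. Its conditional min-entropy is
$\Hmin(X|E)=-\log\pg(X|E)$, where $\pg(X|E)$ is the maximum of
$\sum_x\tr\Pi_x\rho_x$ over POVMs $\Pi$~\cite{Ren05,KRS09}. A classical
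string $G$ of $a$ bits can be guessed at random, so
\begin{equation}\label{eq:chain}
 \Hmin(X|GE)\ge\Hmin(X|E)-a .
\end{equation}
Closeness of states refers to the trace distance. The conditional von
Neumann entropy satisfies $H(X|E)\ge\Hmin(X|E)$. If $X$ has $m$ bits, its
values on two $\eps$-close states differ by at most
$2\eps m+2$~\cite{Win16}.

\section{Extractors, condensers and sketches}\label{sec:lists}

\subsection{Extractors}

\begin{deff}
A function $\Ext:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ is a
\emph{quantum-proof $(k,\eps)$-strong extractor} if
$\rho_{\Ext(X,Y)YE}$ is $\eps$-close to
$\rho_{U_m}\otimes\rho_Y\otimes\rho_E$ whenever $\Hmin(X|E)\ge k$. Here
$U_m$ is a uniform string of $m$ bits.
\end{deff}

If the input is only $\delta$-close to a cq-state of min-entropy $k$, the
error is at most $\eps+2\delta$. We use two known extractors.

\begin{lem}[\cite{Ren05}]\label{lem:lhl}
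A two-universal hash of $X$ to $m$ bits is
$\frac12\sqrt{2^m\pg(X|E)}$-close to uniform, given the hash function and
$E$.
\end{lem}

An example is the map which sends $z\in\F_{2^w}$ to the first $m$ bits of
$uz$, for uniform $u\in\F_{2^w}$.

\begin{lem}[{\cite[Corollary 5.4]{DPVR12}}]\label{lem:tre}
There is an explicit quantum-proof $(m+4\log\frac1\eps+O(1),\eps)$-strong
extractor with $n$ input bits, $m$ output bits and seed length
$O(\log^2(n/\eps)\log m)$.
\end{lem}

\subsection{Lists}

Classical arguments about condensers often speak of small sets of
strings. We replace the indicator function of such a set by a family of
operators.

\begin{deff}
A \emph{$k$-list} on a finite set $\cX$ is a family $(P_x)_{x\in\cX}$ of
contractions with $\sum_xP_x^*P_x\le2^k$. It is \emph{sharp} if the $P_x$
are projectors. It \emph{accepts} a cq-state with probability
$\sum_x\tr P_x^*P_x\rho_x$.
\end{deff}

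\begin{lem}\label{lem:round}
Let $\sum_xK_x^*K_x\le2^k$, let $b$ be a function on $\cX$, and let
$\theta>0$. There is a sharp $(k+2\log\frac1\theta)$-list $P$ on the
range of $b$ with $\|K_x(\one-P_{b(x)})\|\le\theta$ for all $x$.
\end{lem}
\begin{proof}
Let $P_\beta$ project onto the eigenvalues of
$\sum_{x:b(x)=\beta}K_x^*K_x$ which exceed $\theta^2$.
\end{proof}

We call this \emph{rounding} $K$ if $b$ is the identity, and
\emph{pushing $K$ forward} along $b$ otherwise.

Let $C(x,y)$ be a function with seed $y$. A \emph{fiber} of $C$ is a set
$\{x:C(x,y)=o\}$ for fixed $y$ and $o$.

\begin{deff}[condenser]
Given lists $Q^y$ on the range of $C$, one for each seed, we say that a
sharp list $P$ \emph{covers $Q$ with error $\eps$} if
$\tn{Q^Y_{C(x,Y)}(\one-P_x)}\le\eps$ for all $x$. We call $C$ an
\emph{$(\ell,k,\eps)$-condenser} if, on every Hilbert space, every such
family of $\ell$-lists is covered with error $\eps$ by a sharp $k$-list.
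\end{deff}

The lists $Q^y$ may also depend on randomness independent of the seed,
since each operator $Q$ can be replaced by $(\E Q^*Q)^{1/2}$.

\begin{deff}[sketch]
We call $C$ a \emph{$(k,\Delta,\eps)$-sketch} if for every sharp $k$-list
$P$ there are projectors $P^y_x$ which form a $\Delta$-list on each
fiber, and which satisfy $\tn{(\one-P^Y_x)P_x}\le\eps$ for all $x$.
\end{deff}

Thus a sketch narrows $2^k$ candidates down to $2^\Delta$. It remains a
sketch if further output is appended. To verify the definition it is
enough to find operators $K^y_x$ with
\begin{equation}\label{eq:test}
 \sum_{x\in\text{fiber}}K^y_x(K^y_x)^*\le2^\Delta
 \ \text{ on each fiber},\qquad \tn{P_x-K^Y_x}\le e\ \text{ for all }x.
\end{equation}
Rounding the adjoints on each fiber then gives the parameters
$(k,\Delta+2\log\frac1\theta,e+\theta)$.

The next two lemmas translate between lists and entropy.

\begin{lem}\label{lem:ent}
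Let $\rho_{VE}$ be a cq-state in which $V$ has $m$ bits.
\begin{enumerate}
\item[(a)] If $H(V|E)\ge m-g$ and $p>0$, every $(m-p)$-list accepts with
probability at most $(g+1)/p$.
\item[(b)] If every $\ell$-list accepts with probability at most
$\alpha\le1/25$, the state is $O(\sqrt\alpha)$-close to a cq-state of
min-entropy at least $\ell-1$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:cond}
Let $\eps\le1/10$ and $r=2\log\frac1\eps$.
\begin{enumerate}
\item[(a)] Suppose that whenever $\Hmin(X|E)\ge k$, all $\ell$-lists
$Q^Y$ accept $C(X,Y)$ with average probability at most $\eps^2/2$. Then
$C$ is an $(\ell,k+r+1,\eps)$-condenser.
\item[(b)] A quantum-proof $(k,\eps^2/4)$-strong extractor with $m$
output bits is an $(m-r-2,k+r+1,\eps)$-condenser.
\item[(c)] If $C$ is an $(\ell,k,\eps)$-condenser and $\Hmin(X|E)\ge k+r$,
then $C(X,Y)$ is $O(\eps)$-close to having min-entropy $\ell-1$ given
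$YE$.
\end{enumerate}
\end{lem}

Sketches are obtained and composed as follows.

\begin{lem}\label{lem:sk}
Let $\eps\le1/10$.
\begin{enumerate}
\item[(a)] A quantum-proof $(k_0,\eps^2/4)$-strong extractor with $m$
output bits is a $(k,\Delta,2\eps)$-sketch for every $k$, with
$\Delta=\max\{k-m,k_0\}+O(\log\frac1\eps)$.
\item[(b)] A two-universal hash to $m\le k$ bits is a
$(k,k-m+O(\log\frac1\eps),2\eps)$-sketch.
\item[(c)] Concatenating a $(k_0,k_1,\eps_1)$-sketch and a
$(k_1,k_2,\eps_2)$-sketch with independent seeds gives a
$(k_0,k_2,\eps_1+\eps_2)$-sketch.
\end{enumerate}
\end{lem}

Finally, a sketch improves any covering list which is not too large.

\begin{lem}\label{lem:shrink}
Let $C$ be a $(k,\Delta,\eps)$-sketch. If $\ell$-lists $Q^y$ on its range
are covered with error $e$ by a sharp $k$-list, then they are covered
with error $e+2\eps$ by a sharp $(\ell+\Delta+4\log\frac1\eps)$-list.
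\end{lem}

\section{Reconstruction in many rounds from one copy}\label{sec:rec}

\subsection{Description of the scheme}

Let $W(x,y)$ and $Z(x,y)$ be functions on $\cX\times\cY$, where $Z$ takes
values in an alphabet $\Sigma$. We think of $W$ as a prefix of the output
and of $Z$ as the next symbol. A \emph{sample} is a tuple
$S=(y_1,\dots,y_L)$ of seeds. We write $W_S(x)$ and $Z_S(x)$ for the
tuples of values at these seeds.

\begin{deff}\label{def:scheme}
Let $0<\eta<1$. A \emph{$(T,s,\eta,a)$-reconstruction scheme} for $(W,Z)$
has a code $\cC\subseteq\Sigma^L$, with $L\ge4s/\eta$, whose distinct
words agree in at most $\eta L$ positions. It also has public coins,
which determine samples $S_0,\dots,S_T$, check functions $h_1,\dots,h_T$
on $\cC$, and an advice function $G:\cX\to\{0,1\}^a$. The following must
hold for $1\le t\le T$.
\begin{enumerate}
\item $S_0$ and $S_t$ are independent, and the entries of each are
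uniform and $4s$-wise independent.
\item $Z_{S_t}(x)\in\cC$ for all $x$, and
$\Pr[h_t(c)=h_t(c')\mid S_0,S_t]\le\eta^{2s}$ for distinct $c,c'\in\cC$.
\item For every value of the coins, $G(x)$ determines $W_{S_0}(x)$ and
$Z_{S_0}(x)$. Together with $Z_{S_1}(x),\dots,Z_{S_{t-1}}(x)$ it
determines $W_{S_t}(x)$ and $h_t(Z_{S_t}(x))$. Together with
$Z_{S_1}(x),\dots,Z_{S_T}(x)$ it determines $x$.
\end{enumerate}
\end{deff}

Here $S_0$ is the reference sample. The samples $S_1,\dots,S_T$ may be
correlated with each other in any way.

\subsection{Analysis}

\begin{thm}\label{thm:rec}
Suppose that $(W,Z)$ has a $(T,s,\eta,a)$-reconstruction scheme with
$7T\le16^s$. If $\Hmin(X|E)\ge a+s\log\frac1\eta$, then
\[
 \pg\bigl(Z(X,Y)\,\big|\,W(X,Y)\,Y E\bigr)\le9\eta^{1/8}.
\]
\end{thm}

We begin with a list-decoding statement. Part (a) is the
pretty-good-measurement argument of Barnum and Knill~\cite{BK02}, applied
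as by K\"onig and Terhal~\cite{KT08}. Part (b) is a dual form which holds
for all states at once.

\begin{lem}\label{lem:kt}
Let $g_u$ be a random function on a finite set $\cC$ with
$\Pr_u[g_u(c)=g_u(c')]\le\beta$ for $c\ne c'$. Let $N_{u,z}\ge0$ satisfy
$\sum_zN_{u,z}\le\one$ for each $u$, and put $N_c=\E_uN_{u,g_u(c)}$.
\begin{enumerate}
\item[(a)] Every cq-state with $X\in\cC$ satisfies
$\sum_c\tr N_c\rho_c\le\sqrt{\pg(X|E)+\beta}$.
\item[(b)] There are projectors $Q_c$ with $\sum_cQ_c\le1/(2\beta)$ and
$(\one-Q_c)N_c(\one-Q_c)\le2\sqrt\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\rho=\sum_c\rho_c$ and take inverses on its support. The numbers
$\pi(c,c')=\tr(\rho^{-1/2}\rho_c\rho^{-1/2}\rho_{c'})$ form a probability
distribution, and $\sum_c\pi(c,c)\le\pg(X|E)$. Let
$\rho_{u,z}=\sum_{c:g_u(c)=z}\rho_c$. We apply the Cauchy--Schwarz
inequality to $\rho^{1/4}N_{u,z}\rho^{1/4}$ and
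$\rho^{-1/4}\rho_{u,z}\rho^{-1/4}$, and get
\[
 \Bigl(\E_u\sum_z\tr N_{u,z}\rho_{u,z}\Bigr)^2\le
 \Bigl(\E_u\sum_z\tr\rho^{1/2}N_{u,z}\rho^{1/2}N_{u,z}\Bigr)
 \Bigl(\E_u\sum_{g_u(c)=g_u(c')}\pi(c,c')\Bigr).
\]
The first factor is at most $1$ and the second is at most
$\pg(X|E)+\beta$. This proves (a).

The bound in (a) is at most $\pg(X|E)/(2\sqrt\beta)+\sqrt\beta$. By the
minimax theorem (Lemma~\ref{lem:minimax}) there is a POVM $\Pi$ with
$N_c\le\Pi_c/(2\sqrt\beta)+\sqrt\beta$. Let $Q_c$ project onto the
eigenvalues of $\Pi_c$ above $2\beta$.
\end{proof}

Fix a predictor, that is, a POVM $\{M_{y,w}(z)\}_{z\in\Sigma}$ on $E$ for
each seed $y$ and prefix $w$. Put
\[
 M^x(y)=M_{y,W(x,y)}(Z(x,y)),\qquad B_x=\frac1L\sum_{j=1}^LM^x(y_{0,j}),
\]
where $y_{t,j}$ is the $j$th entry of $S_t$. The \emph{context} of round
$t$ consists of $S_0$, $S_t$, $W_{S_0}(x)$, $Z_{S_0}(x)$ and
$W_{S_t}(x)$. The next proposition is the central step.

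\begin{prop}\label{prop:round}
There are projectors $(Q_{t,c})_{c\in\cC}$, depending only on the context
of round $t$, such that $\sum_cQ_{t,c}\le\eta^{-s}/2$ and, for every $x$,
\[
 \tn{(\one-Q_{t,Z_{S_t}(x)})\,B_x^{2s}}^2\le6(256\sqrt\eta)^s .
\]
The expectation is over the coins.
\end{prop}
\begin{proof}
The context determines $B=B_x$ and the POVMs
$M_j=M_{y_{t,j},W(x,y_{t,j})}$. Let $e=(e_1,\dots,e_s)$ range over the
tuples of nonnegative integers with sum at most $s$. There are
$\binom{2s}{s}\le4^s$ of them. For $j\in\{1,\dots,L\}^s$ and
$z\in\Sigma^s$ put
\[
 K_{e,j}(z)=B^{e_1}M_{j_1}(z_1)\,B^{e_2}M_{j_2}(z_2)\cdots
 B^{e_s}M_{j_s}(z_s).
\]
Summing over $z_s$, then over $z_{s-1}$, and so on, shows that
$\sum_zK_{e,j}(z)K_{e,j}(z)^*\le\one$. We apply Lemma~\ref{lem:kt} with
$u=(e,j)$ uniform, $g_u(c)=(c_{j_1},\dots,c_{j_s})$, $\beta=\eta^s$ and
$N_{u,z}=K_u(z)K_u(z)^*$. This defines the $Q_{t,c}$.

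Now fix $x$ and let $c=Z_{S_t}(x)$. Put $A=\frac1L\sum_jM^x(y_{t,j})$ and
$V=B-A$. Expand $B^{2s}=(A+V)^{2s}$ into words and write
$B^{2s}=R_1+R_2$, where $R_1$ collects the words with at least $s$
letters $A$.

\emph{The term $R_1$.} Substituting $V=B-A$ turns $R_1$ into a signed sum
of at most $8^s$ words in $A$ and $B$, each of length $2s$ and with at
least $s$ letters $A$. Each of these is
$D_e=B^{e_1}A\cdots B^{e_s}A$, for one of our tuples $e$, followed by a
contraction. Since $D_e=\E_jK_{e,j}(g_u(c))$, we have
$D_eD_e^*\le4^sN_c$. Hence
$\|(\one-Q_{t,c})D_e\|^2\le2\cdot4^s\eta^{s/2}$, and
\[
 \|(\one-Q_{t,c})R_1\|^2\le2(256\sqrt\eta)^s .
\]

\emph{The term $R_2$.} Let $D$ be one of its words. Then $D^*D$ has $4s$
factors, at least $2s$ of which equal $V$. Write each factor as an
average, over an index $j\in\{1,\dots,L\}$, of $M^x(y_{t,j})$ or of
$M^x(y_{0,j})-M^x(y_{t,j})$. These are contractions, and the latter has
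mean zero. The pairs $(y_{0,j},y_{t,j})$ are $4s$-wise independent. So a
choice of the $4s$ indices contributes to $\E D^*D$ only if the index of
every factor $V$ occurs more than once. In that case at least $s$
positions repeat an earlier index. The fraction of such choices is at
most $\binom{4s}{s}(4s/L)^s\le(16\eta)^s$. Thus $\tn{D}^2\le(16\eta)^s$.
There are at most $4^s$ words, so $\tn{R_2}^2\le(256\eta)^s$.

The claim follows because $(\sqrt2+1)^2\le6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Let $\gamma$ be the success probability of the predictor. Put
$\psi_x=\rho_x^{1/2}$ and $\phi_x=B_x^{2s}\psi_x$, viewed as vectors with
the Hilbert--Schmidt inner product. We have
$\E\sum_x\tr B_x\rho_x=\gamma$, so Jensen's inequality gives
\begin{equation}\label{eq:overlap}
 \E\sum_x\langle\phi_x,\psi_x\rangle=\E\sum_x\tr B_x^{2s}\rho_x
 \ge\gamma^{2s}.
\end{equation}

Consider a player who holds the coins, $G(x)$ and $E$. In round $t$ he
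computes the context and the check value from his earlier guesses. He
goes through the codewords $c$ with this check value in a fixed order,
and measures $\{Q_{t,c},\one-Q_{t,c}\}$ until one is accepted. That
codeword is his guess for $c_t=Z_{S_t}(x)$. He gives up if none is
accepted or if his guesses are inconsistent. If all $T$ guesses are
correct, he learns $x$.

The Kraus operator $K_x$ of this outcome is a product of projectors. For
each $t$ it contains $Q_{t,c_t}$ and some of the $\one-Q_{t,c}$ with
$c\ne c_t$ and $h_t(c)=h_t(c_t)$. By \eqref{eq:chain},
\begin{equation}\label{eq:succ}
 \E\sum_x\|K_x\psi_x\|_2^2\le2^a\pg(X|E)\le\eta^s .
\end{equation}

Any projectors satisfy
$\|\phi-\Pi_r\cdots\Pi_1\phi\|^2\le\sum_i\|(\one-\Pi_i)\phi\|^2$
(see~\cite{Sen12}). This follows by induction from the orthogonal
decomposition $\phi-\Pi\phi'=(\one-\Pi)\phi+\Pi(\phi-\phi')$. Therefore
\[
 \|\phi_x-K_x^*\phi_x\|_2^2\le\sum_{t=1}^T\Bigl(
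 \|(\one-Q_{t,c_t})\phi_x\|_2^2+
 \sum_{c\ne c_t,\ h_t(c)=h_t(c_t)}\|Q_{t,c}\phi_x\|_2^2\Bigr).
\]
For fixed $x$, the samples $S_0$ and $S_t$ determine $\phi_x$, $c_t$ and
the $Q_{t,c}$. So the inner sum has expectation at most
$\frac12\eta^{2s}\eta^{-s}\tr\rho_x$. Together with
Proposition~\ref{prop:round} this gives
\begin{equation}\label{eq:dist}
 \E\sum_x\|\phi_x-K_x^*\phi_x\|_2^2\le7T(256\sqrt\eta)^s
 \le(64\eta^{1/4})^{2s}.
\end{equation}
Finally,
$\langle\phi_x,\psi_x\rangle=\langle\phi_x,K_x\psi_x\rangle+
\langle\phi_x-K_x^*\phi_x,\psi_x\rangle$. The Cauchy--Schwarz inequality
and \eqref{eq:overlap}--\eqref{eq:dist} yield
$\gamma^{2s}\le\eta^{s/2}+(64\eta^{1/4})^s$. Hence
$\gamma\le\eta^{1/4}+8\eta^{1/8}\le9\eta^{1/8}$.
\end{proof}

\section{Concrete constructions}\label{sec:con}

\subsection{The multivariate extractors}

Identify $\F_q^v$ with the field $\K=\F_{q^v}$, and let $g$ generate
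$\K^*$. The source is a polynomial $f$ in $v$ variables over $\F_q$, of
total degree at most $h$, where $h\ge1$.

\begin{thm}\label{thm:su}
There is a constant $C$ such that for $m\ge1$ and uniform $Y\in\F_q^v$,
if $\Hmin(f|E)\ge Cmhv\log^2q$, then
\[
 \pg\bigl(f(Y)\,\big|\,f(g^{-1}Y),\dots,f(g^{-m}Y),Y,E\bigr)
 \le C\,(hv\log q/q)^{1/8}.
\]
For $v=2$ and prime $q$, the same holds with $Y-(j,0)$ in place of
$g^{-j}Y$.
\end{thm}
\begin{proof}
Put $s=\lceil\frac14v\log q\rceil+1$ and $\eta=4sh/q$. We may assume
$\eta<1$. A \emph{curve} is a map $\F_q\to\K$ given by a monic polynomial
of degree $4s$ over $\K$. We regard it as a sample of length $L=q$. The
entries of a random curve are uniform and $4s$-wise independent. The
restriction of $f$ to any multiple of a curve lies in the Reed--Solomon
code $\cC$ of degree $4sh=\eta q$.

We use the interleaved curves of~\cite{SU05}. Let $p_0,p_1$ be
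independent random curves, and let $I,I'\subset\F_q$ be random disjoint
sets of size $2s$. Let $p_2$ be the curve which equals $p_1$ on $I$ and
$gp_1$ on $I'$. For every fixed $(I,I')$ it is a uniformly random curve.
Put
\[
 S_0=p_0,\qquad S_{2u+1}=g^up_1,\qquad S_{2u+2}=g^up_2
 \qquad(0\le u<q^v),
\]
so that $7T=14q^v\le16^s$. Let $h_t$ be the restriction to $I$ for even
$t$, and to $I'$ for odd $t$. These sets are independent of $(S_0,S_t)$,
so conditions 1 and 2 of Definition~\ref{def:scheme} hold.

The advice is the restriction of $f$ to $p_0$ and to $g^{-j}p_b$ for
$1\le j\le m$ and $b\in\{0,1,2\}$. It has $O(msh\log q)$ bits. The
prefixes on $S_t$ are values of $f$ on earlier samples or in the advice.
So are the check values, because $g^up_2=g^up_1$ on $I$ and
$g^up_1=g^{u-1}p_2$ on $I'$. As $p_1$ is nonzero somewhere, the samples
cover $\K^*$. This determines $f$, since $h<q/4$.
Theorem~\ref{thm:rec} gives the first claim.

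For the second, let $p_0,p_1$ be independent random maps $\F_q\to\F_q^2$
whose two coordinates are monic of degree $4s$. Put $S_0=p_0$ and
$S_t=p_1+(t,0)$ for $1\le t\le h+1$. Let $h_t$ be the restriction to an
independent random set of size $2s$. The advice consists of all check
values and of $f$ on $p_0-(j,0)$ and $p_1-(j,0)$ for $0\le j\le m$. It
again has $O(msh\log q)$ bits. The second coordinate of $p_1$ takes at
least $q/(4s)>h$ values. The samples contain $h+1$ points on each of the
corresponding horizontal lines, so they determine $f$.
\end{proof}

We now fix parameters for the rest of the paper. Let $\lambda_0$ be a
large constant. Call integers $(\lambda,\mu)$ \emph{admissible for
$n\ge2$} if
\[
 \lambda_0\le\lambda\le\mu\le2^\lambda\quad\text{and}\quad
 \log n\le2^\lambda,\qquad\text{and put}\quad
 \xi=\mu+\frac\lambda\mu\log n .
\]
Errors will be of order $2^{-\lambda}$, entropy will be lost in factors
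$2^{O(\mu)}$, and $O(\xi)$ will be the overhead in the seed.

Read $x\in\{0,1\}^n$ as the coefficients of a polynomial $f$ in
$v=\lceil\log n/\mu\rceil$ variables with individual degrees below
$2^\mu$. Take $h=v2^\mu$ and $q=2^{\mu+200\lambda}$. For $y\in\K$ and
$u\in\F_q$, let the $j$th bit of $\SU(x;y,u)$ be the first bit of
$u\cdot f(g^jy)$, for $1\le j\le m$. This is the Shaltiel--Umans
extractor with the Hadamard code as its inner code. The generator $g$ can
be found by exhaustive search.

\begin{cor}\label{cor:su}
If $(\lambda,\mu)$ is admissible for $n$, then $\SU$ is a quantum-proof
$(m2^{O(\mu)},m2^{-10\lambda})$-strong extractor with seed length
$\log n+O(\xi)$.
\end{cor}
\begin{proof}
The seed has $(v+1)\log q=\log n+O(\xi)$ bits, and
$hv\log q/q=O(2^{-197\lambda})$. By Theorem~\ref{thm:su} and
Lemma~\ref{lem:lhl}, the first bit of $uf(Y)$ is $2^{-10\lambda}$-close
to uniform given $Y$, $u$, $E$ and the $m$ preceding symbols. Each $g^jY$
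is uniform, so a hybrid argument completes the proof.
\end{proof}

\begin{rem}\label{rem:tzs}
The hash may be replaced by any strong one-bit extractor. Indeed,
by~\cite{KT08}, a $(k,\delta)$-strong one-bit extractor is quantum-proof
with parameters $(k+\log\frac1\delta,3\sqrt\delta)$. List-decodable codes
give such extractors on $\F_q$ with $k=3\log\frac1\delta$ and seed length
$O(\log\frac{\log q}{\delta})$ \cite[Proposition~5.2]{DPVR12}. Take
$\delta=(\eps/3m)^2$, and use the second part of Theorem~\ref{thm:su}
with $h=\lceil\sqrt{2n}\rceil$ and a prime $q=h(m\log n/\eps)^{O(1)}$.
This shows that the bivariate extractor of~\cite{TZS06} is quantum-proof,
with the parameters in Table~\ref{tab}.
\end{rem}

If we ask only for high entropy, most starting points $y$ can be
discarded.

\begin{lem}[folding]\label{lem:fold}
Let $(\lambda,\mu)$ be admissible for $n$, let $p\ge2^{3\lambda}$, and
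let $D$ be a power of two with $p\le D\le2^{5\lambda}p$. There is an
explicit $(D-p,p2^{O(\mu)},2^{-\lambda})$-condenser $F$ from $n$ to $D$
bits with seed length $\max\{0,\log(n/p)\}+O(\xi)$.
\end{lem}
\begin{proof}
If $D>n$, any map will do, with $P_x=\one$. Otherwise take $m=D$ and
$F(x;r,u)=\SU(x;g^{rD},u)$, where $0\le r<q^v/D$. This seed has the
stated length.

Let $\Hmin(X|E)\ge D2^{O(\mu)}$. For fixed $y$, let $\delta(y)$ be the
distance from uniform of the first bit of $uf(y)$, given $u$, $E$ and the
$D$ preceding symbols. We have just seen that $\delta$ has average at
most $2^{-10\lambda}$ over $\K$. The points $g^{rD+j}$ with $1\le j\le D$
hit each element of $\K$ at most twice. A bit at distance $\delta$ from
uniform has conditional min-entropy at least $1-3\delta$. By the chain
rule, the output therefore has von Neumann entropy at least
$D-6D2^{-10\lambda}$ given the seed and $E$. By Lemma~\ref{lem:ent}(a),
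$(D-p)$-lists accept it with probability at most
$6\cdot2^{-5\lambda}+2^{-3\lambda}\le2^{-2\lambda-1}$. Now apply
Lemma~\ref{lem:cond}(a).
\end{proof}

\subsection{Hashing a source with a seed taken from itself}

We need three building blocks, which are analyzed in
Appendix~\ref{app:tech}. A seeded map is \emph{linear} if it is
$\F_2$-linear for every fixed seed.

Let $R\ge2$ be a power of two, and from now on let $q=R2^{4\lambda+4}$.
Pad $x\in\{0,1\}^n$ with zeros and cut it into $R$ vectors
$x_0,\dots,x_{R-1}$ over $\F_q$ of equal length. For $i\in\F_q$ put
$b_i(x)=\sum_ai^ax_a$. This \emph{symbol} has between $n/R$ and
$n/R+\log q$ bits, and any $R$ distinct symbols determine $x$.

\begin{lem}\label{lem:rs}
For every $\ell\ge0$, the map $b_i(x)$ with seed $i$ is an
$(\ell,2R(\ell+\log q),2^{-\lambda})$-condenser.
\end{lem}

\begin{lem}\label{lem:rrv}
For an integer $p\ge2\log n$ and $48p\le k\le n$, there is an explicit
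linear quantum-proof $(k,2^{-p})$-strong extractor on $n$ bits with seed
length $O(p\log^2n)$ and output length between $k/24$ and $k/12$.
\end{lem}

\begin{lem}\label{lem:hash}
Let $\lambda\ge\lambda_0$, $\log n\le2^\lambda$ and $p\ge2^{3\lambda}$.
For every $k$ there is an explicit linear $(k,O(p),2^{-p})$-sketch on $n$
bits with output length $O(k)$ and seed length at most $2^{4\lambda}p$.
\end{lem}

The seed of this sketch is far too long for us. Its error is so small,
however, that the bad seeds form a list which the output of $F$ avoids.

\begin{lem}\label{lem:level}
Let $(\lambda,\mu)$ be admissible for $n$, let $R\le2^\mu$, and let
$2^{3\lambda}\le p\le\min\{k,n\}$. There is an explicit map $\Gamma(x,y)$
with output length $O(kR\log q)$ and seed length $\log(n/p)+O(\xi)$, such
that $(\Gamma(x,y),b_i(x))$, with seed $(i,y)$, is a
$(k,p2^{O(\mu)},4\cdot2^{-\lambda})$-sketch.
\end{lem}
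\begin{proof}
Put $\eps=2^{-\lambda}$. Let $\Hash$ be the
$(k+2\lambda,O(p),2^{-p})$-sketch of Lemma~\ref{lem:hash} on symbols. Pad
its seed to a length $D$ allowed in Lemma~\ref{lem:fold}, and put
$z=F(x,y)$. Let $\Gamma(x,y)$ consist of $z$ and of $\Hash(\beta x_a,z)$
for all $a<R$ and all $\beta$ in a basis of $\F_q$ over $\F_2$. By
linearity, $\Gamma(x,y)$ determines $\Hash(b_i(x),z)$ for \emph{every}
$i$.

Let $P$ be a sharp $k$-list. Push it forward along $b_i$ with
$\theta=\eps$ to a list $\bar P^i$. Applied to $\bar P^i$, the sketch
$\Hash$ gives projectors $M^{i,z}_b$. We construct two further families
of lists.

First fix $i$ and $b$, and put $T^{i,b}_z=(\one-M^{i,z}_b)\bar P^i_b$. As
$\Hash$ has error $2^{-p}$, these operators form a $(D-p)$-list indexed
by $z$. Lemma~\ref{lem:fold} gives a sharp $p2^{O(\mu)}$-list $J^{i,b}$
with
\begin{equation}\label{eq:l1}
 \tn{T^{i,b}_{F(x,Y)}(\one-J^{i,b}_x)}\le\eps\qquad\text{for all }x,
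\end{equation}
where the expectation is over $Y$.

Next fix a value $o$ of $\Gamma$. It specifies $z$ and, for each $i$, a
fiber of $\Hash(\cdot,z)$. The $M^{i,z}_b$ with $b$ in that fiber form an
$O(p)$-list. Lemma~\ref{lem:rs} gives a sharp $p2^{O(\mu)}$-list $J^o$
with
\begin{equation}\label{eq:l2}
 \tn{M^{I,z}_{b_I(x)}(\one-J^o_x)}\le\eps\qquad
 \text{whenever }\Gamma(x,y)=o,
\end{equation}
where the expectation is over a uniform $I\in\F_q$.

Given $x,i,y$, let $b=b_i(x)$, $o=\Gamma(x,y)$, $M=M^{i,z}_b$ and
$T=T^{i,b}_z$. Define $K_x=(MJ^o_x+TJ^{i,b}_x)P_x$. Then
\[
 P_x-K_x=M(\one-J^o_x)P_x+T(\one-J^{i,b}_x)P_x
 +(\one-M)(\one-\bar P^i_b)P_x .
\]
Each term has $\tn{\cdot}\le\eps$. For the first we use \eqref{eq:l2}
with $y$ fixed, for the second \eqref{eq:l1} with $i$ fixed, and for the
third the choice of $\bar P^i$. On a fiber, $o$, $b$, $M$ and $T$ are
constant, so
\[
 \sum_{x\in\text{fiber}}K_xK_x^*\le2M\Bigl(\sum_xJ^o_x\Bigr)M
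 +2T\Bigl(\sum_xJ^{i,b}_x\Bigr)T^*\le2^{p2^{O(\mu)}}.
\]
We conclude by \eqref{eq:test} with $\theta=\eps$.
\end{proof}

We now recurse on the symbol. Each level is analyzed against the original
list $P$, so the seeds of different levels may overlap.

\begin{prop}\label{prop:sketch}
Let $(\lambda,\mu)$ be admissible for $n$, let $R$ be a power of two with
$2\le R\le2^\mu$, and let $2^{9\lambda}\le p\le k\le n$. Put
$t=1+\lfloor\log(n/k)/\log R\rfloor$. There is an explicit
$(k,p2^{O(\mu)},2^{-\lambda})$-sketch with output length
$O(kRt(\lambda+\log R))$ and seed length $\log(n/p)+O(\xi+\lambda t)$.
\end{prop}
\begin{proof}
We use Lemma~\ref{lem:level} with $(3\lambda,3\mu)$ and $k+6\lambda$ in
place of $(\lambda,\mu)$ and $k$. Put $\eps=2^{-3\lambda}$, and note that
$\log q=\log R+O(\lambda)$. Let $x^{(0)}=x$ and, for $1\le j\le t$,
\[
 o_j=\Gamma(x^{(j-1)},y_j),\qquad x^{(j)}=b_{i_j}(x^{(j-1)}).
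\]
The output is $(o_1,\dots,o_t,x^{(t)})$. The length of $x^{(j)}$ lies
between $n/R^j$ and $n/R^j+2\log q$. So $x^{(j-1)}$ has between $k$ and
$\min\{n,2n/R^{j-1}\}$ bits, and $x^{(t)}$ has at most $2k$ bits.

There is a single seed string. Its $j$th block of $\log q$ bits is $i_j$,
and $y_j$ is read from the bits which immediately follow that block.
Level $j$ thus reads no further than position
\[
 j\log q+\log\frac{2n}{R^{j-1}p}+O(\xi)\le\log\frac np+O(\xi+\lambda t).
\]
The pair $(i_j,y_j)$ is uniform and independent of $i_1,\dots,i_{j-1}$.

Let $P$ be a sharp $k$-list. For fixed $i_1,\dots,i_{j-1}$, push $P$
forward along $x\mapsto x^{(j-1)}$ with $\theta=\eps$, and apply
Lemma~\ref{lem:level}. We get projectors $P^{(j)}$, which depend only on
the seed and on $x^{(j-1)}$, with $\tn{(\one-P^{(j)})P_x}\le5\eps$. For a
fixed seed and fixed $(o_j,x^{(j)})$ they form a $\Delta$-list, where
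$\Delta=p2^{O(\mu)}$.

Put $K_x=P^{(t)}\cdots P^{(1)}P_x$. Then
\[
 P_x-K_x=\sum_{j=1}^tP^{(t)}\cdots P^{(j+1)}(\one-P^{(j)})P_x ,
\]
so $\tn{P_x-K_x}\le5t\eps$. On a fiber, summing $K_xK_x^*$ over $x^{(0)}$
for fixed $x^{(1)}$, then over $x^{(1)}$ for fixed $x^{(2)}$, and so on,
gives at most $2^{t\Delta}$. Since $t\le2^\lambda+1$, the claim follows
from \eqref{eq:test} with $\theta=\eps$.
\end{proof}

\subsection{Condensing with almost no loss}

A sketch applies only to sources which already lie in a small list. The
folded condenser supplies such a list, and Lemma~\ref{lem:shrink} then
removes its loss.

\begin{thm}\label{thm:cond}
There is a constant $C$ such that if $(\lambda,\mu)$ is admissible for
$n$ and $2^{C\mu}\le\ell\le n$, then there is an explicit
$(\ell,(1+2^{-\lambda})\ell,4\cdot2^{-\lambda})$-condenser on $n$ bits
with output length $\ell2^{O(\mu)}$ and seed length
$\log(n/\ell)+O(\xi)$.
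\end{thm}
\begin{proof}
Put $\eps=2^{-\lambda}$. Apply Lemma~\ref{lem:fold} with $D$ the least
power of two above $4\ell$, and with $p=D/2$. We get a
$(2\ell,k,\eps)$-condenser $F$ with $\ell\le k=\ell2^{O(\mu)}$. If
$k\ge n$, the identity map satisfies the theorem, by
Lemma~\ref{lem:round}.

Otherwise let $S$ be the $(k,\Delta,\eps)$-sketch of
Proposition~\ref{prop:sketch} with $R=2^\mu$ and
$p=\lceil\ell2^{-C'\mu}\rceil$. We choose $C'$, and then $C$, so large
that $\Delta+4\lambda\le\eps\ell$ and $p\ge2^{9\lambda}$. Here
$\lambda t=O(\xi)$. The condenser outputs $(F(x,y),S(x,y))$, where both
maps read the same seed. The lengths are as stated, and this map is again
a $(k,\Delta,\eps)$-sketch.

Let $Q^y$ be $\ell$-lists on its range. Push them forward to the first
component with $\theta=\eps$. The resulting $(\ell+2\lambda)$-lists
$\bar Q^y$ are covered with error $\eps$ by a sharp $k$-list $P$. Writing
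$Q=Q(\one-\bar Q)+Q\bar Q$, we see that $P$ covers $Q$ with error
$2\eps$. Now apply Lemma~\ref{lem:shrink}.
\end{proof}

\subsection{Raising the entropy rate}

Theorem~\ref{thm:cond} leaves us with entropy rate $2^{-O(\mu)}$. The
next proposition takes from such a source a sizeable piece of rate close
to $1$. Its seed is short enough for this to be repeated.

\begin{prop}\label{prop:rate}
There is a constant $C$ such that the following holds. Let $\nu$ be an
integer with $\nu\ge\lambda_0$, $2^{C\nu}\le\kappa\le N\le2^\nu\kappa$
and $\log N\le2^\nu$. There is an explicit map $V$ from $N$ to $m$ bits,
with $\Omega(\kappa/\nu^2)\le m\le\kappa/2$ and seed length
$O(\sqrt{\nu\log\kappa}+\nu^2)$, such that
\[
 \Hmin(X|E)\ge\kappa\quad\Longrightarrow\quad
 H(V(X,Y)|YE)\ge(1-O(2^{-\nu}))m .
\]
\end{prop}
\begin{proof}
Put $\lambda=3\nu$, $\mu=\lceil\sqrt{\nu\log\kappa}\rceil$ and
$\eps=2^{-\lambda}$. This pair is admissible for all lengths up to
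$\kappa^2$, with $\xi=O(\mu)$. Let $p=\lceil\kappa2^{-C'\mu}\rceil$,
where $C'$ is so large that all quantities $p2^{O(\mu)}$ below are at
most $2^{-2\nu}\kappa$. For large $C$ we have
$p\ge\sqrt\kappa\ge2^{9\lambda}$.

\emph{Step 1: reaching rate $\Omega(1/\nu^2)$.} Let $S$ be the
$(\kappa,\Delta,\eps)$-sketch of Proposition~\ref{prop:sketch} with
$R=2$. It has $t\le\nu+1$, output length $N'=O(\kappa\nu^2)$ and seed
length $O(\mu+\nu^2)$. We claim that it is a
$(\kappa/4,\kappa/2,2^{-\nu})$-condenser.

Let $Q^y$ be $(\kappa/4)$-lists. They are covered with error $0$ by the
$N$-list $P_x=\one$. Suppose that they are covered with error $e$ by a
sharp $j$-list, where $j>\kappa$. By Lemma~\ref{lem:sk}(b), a
two-universal hash $G$ to $j-\kappa+O(\nu)$ bits is a
$(j,\kappa,2\eps)$-sketch. It is used only in the analysis. By
Lemma~\ref{lem:sk}(c), $(G,S)$ is a $(j,\Delta,3\eps)$-sketch. Ignoring
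the value of $G$, we may regard the $Q^y$ as
$(j-\frac34\kappa+O(\nu))$-lists on its range. By
Lemma~\ref{lem:shrink} they are covered with error $e+6\eps$ by a sharp
$(j-\kappa/2)$-list.

After at most $2^{\nu+1}$ such steps we have $j\le\kappa$. One more
application of Lemma~\ref{lem:shrink}, to $S$ alone, proves the claim. By
Lemma~\ref{lem:cond}(c), the output of $S$ is $O(2^{-\nu})$-close to
having min-entropy $\kappa/4-1$, given its seed and $E$.

\emph{Step 2: reaching rate close to $1$.} Pad the output of $S$ so that
$N'\ge\kappa$. Let $R=O(\nu^2)$ be the least power of two with
$N'/R\le\kappa/32$. The symbols $b_i$ of an $N'$-bit string then have
between $\kappa/64$ and $\kappa/16$ bits. Let $\Ext$ be the extractor of
Lemma~\ref{lem:rrv} on symbols, with threshold $k_0=\kappa/(32R)$ and
error $2^{-2p-2}$. Its output length is $m=\Theta(\kappa/R)$, and it is
an $(m-2p-2,k_0+2p+1,2^{-p})$-condenser by Lemma~\ref{lem:cond}(b). Pad
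its seed to a length $D$ allowed in Lemma~\ref{lem:fold}. We claim that
\[
 (x;i,y)\mapsto\Ext\bigl(b_i(x),F(x,y)\bigr)
\]
is an $(m-2p-2,\kappa/5,4\eps)$-condenser on $N'$ bits.

Let $Q^{i,y}$ be $(m-2p-2)$-lists. For each $(i,y)$, the condenser $\Ext$
gives a sharp $(k_0+2p+1)$-list $P^{i,y}$ on symbols which covers
$Q^{i,y}$ with error $2^{-p}$. So for all $i,y,b$ the operators
\[
 T^{i,b,y}_z=Q^{i,y}_{\Ext(b,z)}(\one-P^{i,y}_b)
\]
form a $(D-p)$-list indexed by $z$. For fixed $(i,b)$,
Lemma~\ref{lem:fold} covers these lists with error $\eps$ by a sharp
$p2^{O(\mu)}$-list $J^{i,b}$. There are at most $2^{\kappa/16}$ values of
$b$, so $J^i_x=J_x^{i,b_i(x)}$ defines a $(\kappa/8)$-list for each $i$.
Lemma~\ref{lem:rs}, with $y$ as additional randomness, covers the lists
$P^{i,y}$ with error $\eps$ by a sharp $(\kappa/8)$-list $J'$.

Round $(J'_x+\E_iJ^i_x)^{1/2}$ with $\theta=\eps$ to a sharp
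$(\kappa/5)$-list $\hat P$. Let $Q$ and $T$ be the operators which belong
to $(x,i,y)$, and let $b=b_i(x)$. Then
\[
 Q=QP^{i,y}_b(\one-J'_x)+T(\one-J^i_x)+QP^{i,y}_bJ'_x+TJ^i_x .
\]
The first two terms have $\tn{\cdot}\le\eps$. So do the last two, once
they are multiplied on the right by $\one-\hat P_x$. This proves the
claim.

Let $V$ apply the two steps in turn, with independent seeds. The second
seed has length $O(\mu)$. By Lemma~\ref{lem:cond}(c), the output is
$O(2^{-\nu})$-close to having min-entropy $m-2p-3$. Since
$p\le2^{-2\nu}\kappa=O(2^{-\nu}m)$, the continuity of the von Neumann
entropy completes the proof.
\end{proof}

\subsection{Asymptotically optimal seed and output length}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=4\lceil\log\frac{\log n}{\eps}\rceil+c_1$,
$\delta=2^{-\lambda}$ and $\mu=\lfloor c_2M\rfloor$. Here $c_1$ is a
large constant, and $c_2$ is so small that every quantity $2^{O(\mu)}$
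below is at most $\sqrt k$. If $c$ is small enough, $(\lambda,\mu)$ is
admissible for all lengths up to $n^2$. The extractor has three
independent seeds.

\emph{First seed.} Apply Theorem~\ref{thm:cond} with
$\ell=(1-2\delta)k$. This uses $\log(n/k)+O(\xi)$ bits of seed. After
padding, the output $X'$ has a length $N$ with $k\le N\le k2^{O(\mu)}$.
By Lemma~\ref{lem:cond}(c), it is $O(\delta)$-close to having min-entropy
$k'=(1-3\delta)k$ given the seed and $E$. At a cost of $O(\delta)$ in the
error we assume that it has this min-entropy, and we absorb the seed into
$E$.

\emph{Second seed.} Choose $\nu=O(\mu)$ with $\nu\ge\lambda$ and
$N\le2^\nu\delta k$. We build a string $V$, starting from the empty
string. While $\kappa=k'-|V|$ is at least $2\delta k$, we apply
Proposition~\ref{prop:rate} to $X'$ with this $\kappa$ and a fresh seed,
and append the result to $V$. Its entropy hypothesis holds given $E$, the
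earlier seeds and the current $V$, by \eqref{eq:chain}.

Each step multiplies $\kappa$ by a factor between $1/2$ and
$1-\Omega(1/\nu^2)$. So we stop after $O(\nu^2\lambda)$ steps, with
$k'-2\delta k\le|V|\le k'-\delta k$. Let $Y_2$ consist of all the seeds
used. By the chain rule, $H(V|Y_2E)\ge(1-O(\delta))|V|$. Both parts of
Lemma~\ref{lem:ent}, with $p=\sqrt\delta\,k$, show that $V$ is
$O(\delta^{1/4})$-close to having min-entropy $(1-O(\sqrt\delta))k$ given
$Y_2E$.

\emph{Third seed.} Let $\Ext$ be the extractor of Lemma~\ref{lem:tre} for
$V$, with error $\delta$ and output length $(1-O(\sqrt\delta))k$. It
needs $O(\log^3n)\le2^{4\lambda}$ bits of seed. By \eqref{eq:chain} we
have $\Hmin(X'|VY_2E)\ge\delta k$. So Corollary~\ref{cor:su} extracts
this many bits from $X'$, using a seed $Y_3$ of length
$\log N+O(\xi)=\log k+O(\xi)$. These bits are $\delta$-close to uniform
given $VY_2Y_3E$. The final output is
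\[
 \Ext\bigl(V,\SU(X';Y_3)\bigr).
\]
It is $O(\delta^{1/4})$-close to uniform given all seeds and $E$. For
large $c_1$ the error is at most $\eps$ and the length is at least
$(1-\eps)k$.

The total seed length is
\[
 \log\frac nk+\log k+O(\xi)
 +O\bigl(\mu^2\lambda(\sqrt{\mu\log n}+\mu^2)\bigr).
\]
As $\mu\le(\log n)^{1/7}$, this is $\log n+O(\frac\lambda\mu\log n)$.
\end{proof}

\section{Outlook}\label{sec:out}

Theorem~\ref{thm:main} has two restrictions. The entropy must exceed a
power of $\log n$, because the advice in Theorem~\ref{thm:su} is at least
that long. The error must be at least $2^{-O((\log n)^{1/7})}$, because
Proposition~\ref{prop:rate} is repeated with independent seeds. It would
be interesting to remove either restriction, or to reduce the overhead in
the seed from $o(\log n)$ to $O(\log\frac1\eps)$.

Our player is not computationally efficient, since the measurements of
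Lemma~\ref{lem:kt} come from the minimax theorem. Avidan and
Arnon~\cite{AA25} ask for short-seed extractors for sources which are
only computationally unpredictable given a quantum state. An efficient
version of Theorem~\ref{thm:rec} would be a route to them.

\appendix

\section{More on lists}\label{app:lists}

\begin{lem}\label{lem:minimax}
Let $N_x\ge0$ and $\alpha\ge0$, and suppose that every cq-state satisfies
$\sum_x\tr N_x\rho_x\le\alpha\,\pg(X|E)+\beta$. Then there is a POVM
$\Pi$ with $N_x\le\alpha\Pi_x+\beta$ for all $x$.
\end{lem}
\begin{proof}
The function $\sum_x\tr(N_x-\alpha\Pi_x)\rho_x$ is affine in the cq-state
and in the POVM, and both range over compact convex sets. By the minimax
theorem, a single POVM keeps it at most $\beta$ on all states. Now take
states supported on one value $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
(a) The relative entropy of $\rho_{VE}$ with respect to
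$\rho_{U_m}\otimes\rho_E$ is at most $g$. The list accepts the second
state with probability at most $2^{-p}$. If it accepts the first with
probability $\alpha$, data processing gives $g\ge\alpha p-1$.

(b) By the minimax theorem,
\[
 \min_{\sigma}\sum_v\tr(\rho_v-2^{-\ell}\sigma)_+
 =\max_{0\le T_v\le\one}\Bigl(\sum_v\tr T_v\rho_v
 -2^{-\ell}\Bigl\|\sum_vT_v\Bigr\|\Bigr),
\]
where $\sigma$ ranges over states on $E$. The maximum is nonnegative, so
for an optimal $T$ the operators $T_v^{1/2}$ form an $\ell$-list. Both
sides are therefore at most $\alpha$. The smoothing lemma
of~\cite{DR09,TCR09} states that if
$\tr(\rho_{VE}-2^{-\ell}\one\otimes\sigma)_+\le\alpha$, then there is a
subnormalized state $\tilde\rho\le2^{-\ell}\one\otimes\sigma$ within
purified distance $\sqrt{2\alpha}$ of $\rho_{VE}$. Its trace is at least
$1-2\alpha$. Measure $V$ in $\tilde\rho$ and normalize.
\end{proof}

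\begin{proof}[Proof of Lemma~\ref{lem:cond}]
(a) Let $N_x=\E Q^*Q$, where $Q=Q^Y_{C(x,Y)}$. Every state satisfies
$\sum_x\tr N_x\rho_x\le2^k\pg(X|E)+\eps^2/2$. This is the hypothesis if
$\pg(X|E)\le2^{-k}$, and it is trivial otherwise. So
$N_x\le2^k\Pi_x+\eps^2/2$ for some POVM $\Pi$. Let $P_x$ project onto the
eigenvalues of $\Pi_x$ above $2^{-k}\eps^2/2$.

(b) An $(m-r-2)$-list accepts an independent uniform string with
probability at most $\eps^2/4$. So (a) applies.

(c) Let $P$ cover the $\ell$-lists $Q^y$. Splitting $\rho_x^{1/2}$ with
$\one-P_x$ and $P_x$ shows that the square root of their acceptance
probability is at most
$\eps+(\sum_x\tr P_x\rho_x)^{1/2}\le\eps+(2^k\pg(X|E))^{1/2}\le2\eps$.
As $Y$ is classical, the same bound holds for all $\ell$-lists on the
space $YE$. Apply Lemma~\ref{lem:ent}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sk}]
In (a) and (b), let $P$ be a sharp $k$-list, and let $S^y_o$ be the sum
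of the $P_x$ over the fiber of $o$.

(a) Put $r=2\log\frac1\eps$. Let $Q^y_o$ project onto the eigenvalues of
$S^y_o$ above $2^{k-m+r+2}$. These are $(m-r-2)$-lists, so they are
covered with error $\eps$ by a sharp $(k_0+r+1)$-list $J$. With
$Q=Q^y_{\Ext(x,y)}$, put $K_x=(\one-Q)P_x+QJ_xP_x$. Then
$P_x-K_x=Q(\one-J_x)P_x$. On a fiber,
\[
 \sum_xK_xK_x^*\le2(\one-Q)S^y_o(\one-Q)+2Q\Bigl(\sum_xJ_x\Bigr)Q
 \le2^{\max\{k-m,k_0\}+r+4}.
\]
Apply \eqref{eq:test} with $\theta=\eps$.

(b) Let $Q^y_o$ project onto the eigenvalues of $S^y_o$ above
$2^{k-m+1}/\eps^2$. For $o$ the hash value of $x$, two-universality gives
$\E S^Y_o\le1+2^{k-m}$, and hence $\tn{Q^Y_o}\le\eps$. Apply
\eqref{eq:test} to $K_x=(\one-Q^y_o)P_x$.

(c) Let $P'_x$ be the projectors which the first sketch gives for $P$.
For each fiber of the first sketch, apply the second sketch to the
$k_1$-list formed by the $P'_x$ on that fiber. This gives projectors
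$P''_x$, which form a $k_2$-list on each joint fiber. Finally,
$\tn{(\one-P''_x)P_x}\le\tn{(\one-P'_x)P_x}+\tn{(\one-P''_x)P'_x}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $P$ be the covering list, and let $P^y_x$ be the projectors which the
sketch gives for it. With $Q=Q^y_{C(x,y)}$, put $K^y_x=P^y_xQ^*Q$.
Summing fiber by fiber gives $\sum_x(K^y_x)^*K^y_x\le2^{\ell+\Delta}$.
Round $(\E(K^Y_x)^*K^Y_x)^{1/2}$ with $\theta=\eps^2$ to a list $P'$ of
the stated size.

Let $v$ be a unit vector with $P'_xv=0$, and put $a^2=\E\|Qv\|^2$. Take
the inner product of $Q^*Qv$ with the three terms of
\[
 v=(\one-P_x)v+(\one-P^Y_x)P_xv+P^Y_xP_xv .
\]
This gives $a^2\le ea+\eps a+\E\|K^Y_xv\|\le(e+\eps)a+\eps^2$. Hence
$a\le e+2\eps$.
\end{proof}

\section{Technical lemmas}\label{app:tech}

\subsection{Reed--Solomon symbols}

\begin{proof}[Proof of Lemma~\ref{lem:rs}]
Given $\ell$-lists $Q^i$, put $T_{i,b}=(Q^i_b)^*Q^i_b$ and
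$A_x=\E_iT_{i,b_i(x)}$. Expand $A_x^{2R}$ as an average over tuples
$(i_1,\dots,i_{2R})$. Let $K_x$ be the contribution of the tuples with at
least $R$ distinct entries. In any other tuple, at least $R$ entries
repeat one of fewer than $R$ earlier values. So these tuples have
probability at most $\theta=(4R/q)^R$, and $\|A_x^{2R}-K_x\|\le\theta$.

For a tuple with $R$ distinct entries, the corresponding symbols
determine $x$. A sum over $x$ is then bounded by the sum over all tuples
of symbols, which gives $\sum_xK_x^*K_x\le2^{2R\ell}$. Round $K$ with
this $\theta$ to a sharp $2R(\ell+\log q)$-list $P$. For a unit vector
$v$ with $P_xv=0$, Jensen's inequality gives
$\langle v,A_xv\rangle^{2R}\le\langle v,A_x^{2R}v\rangle\le2\theta$.
Hence $\langle v,A_xv\rangle\le4\sqrt{R/q}=2^{-2\lambda}$.
\end{proof}

\subsection{Linear maps with exponentially small error}

The extractor of Lemma~\ref{lem:rrv} is the multilinear construction of
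Raz, Reingold and Vadhan~\cite{RRV02}. Cheng and
Wu~\cite[Lemma~4.5]{CW26} show that it is quantum-proof, and state this
for constant entropy rate. We repeat the argument for our parameters.

\begin{proof}[Proof of Lemma~\ref{lem:rrv}]
Put $t=\lceil\log n\rceil$, $w=16p$ and $r=\lfloor k/(3w)\rfloor$. By
\cite[Lemma~15]{RRV02} there are explicit sets $I_1,\dots,I_r$ of size
$t$, in a universe of size $d=O(t^2)$, with
$\sum_{j'<j}2^{|I_j\cap I_{j'}|}\le2r$ for all $j$. Read the bits of $x$
as the coefficients of a multilinear polynomial $f$ in $t$ variables over
$\F=\F_{2^w}$. The seed is $(z,u)\in\F^d\times\F$. The $j$th block of the
output consists of the first $4p$ bits of $u\cdot f(z_{I_j})$. This map
is linear and has the stated lengths.

Fix $j$ and the coordinates of $z$ outside $I_j$. The values
$f(z_{I_{j'}})$ with $j'<j$ are then multilinear polynomials in
$z_{I_j}$, with at most $2r$ coefficients in all. Given these
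coefficients and $E$, the source has min-entropy at least $k-2rw\ge w$.
Two distinct polynomials $f$ agree at $z_{I_j}$ with probability at most
$t2^{-w}$. By Lemma~\ref{lem:kt}(a), $f(z_{I_j})$ can therefore be
guessed with probability at most $\sqrt{(t+1)2^{-w}}$. By
Lemma~\ref{lem:lhl}, block $j$ is $(t+1)2^{-2p}$-close to uniform given
the seed, the earlier blocks and $E$. The total error is at most
$r(t+1)2^{-2p}\le2^{-p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
We may assume that $p$ is an integer. We may also assume $k\le n$, since
every sharp list on $\{0,1\}^n$ is an $n$-list. Put $k_j=0.99^jk$. Take
the extractor of Lemma~\ref{lem:rrv} with threshold $k_j/2$ and error
$2^{-4p-4}$. By Lemma~\ref{lem:sk}(a) it is a
$(k_j,\frac{47}{48}k_j+O(p),2^{-2p})$-sketch. So it is a
$(k_j,k_{j+1},2^{-2p})$-sketch as long as $k_j$ exceeds a large constant
times $p$. Concatenate these $O(\log n)$ maps, using
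Lemma~\ref{lem:sk}(c). The output has $O(k)$ bits, the seed has
$O(p\log^3n)\le2^{4\lambda}p$ bits, and the error is
$O(\log n)2^{-2p}\le2^{-p}$.
\end{proof}

\end{document}
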